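\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amsfonts}

\newtheorem{theorem}{Theorem}

\def\Liminf{\mathop{\underline{\lim}}\limits}
\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\RR{\mathbb{R}}
\def\dd{\,{\rm d}}
\def\II{{\rm I}}
\def\vt{\vartheta}
\def\ve{\varepsilon}

\begin{document}

\title{On a Short Proof of the One-Step Approximation of the Backward
Stochastic Differential Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a Markovian backward stochastic differential equation whose forward
equation has small noise and an unknown parameter in the drift. Kutoyants and
Zhou approximated its solution by means of a one-step MLE, found the leading
term of the error and deduced asymptotic efficiency. We obtain their expansion
from one exact identity for the estimator and the Cauchy--Schwarz inequality.
The remainders are controlled in all moments, locally uniformly in the
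parameter, so that the limit of the risk follows at once.
\end{abstract}

\section{Introduction}

The problem is the following. One observes the solution of the {\it forward}
equation
\begin{equation}
\label{fw}
{\rm d}X_t=S(\vt,t,X_t)\dd t+\ve\sigma(t,X_t)\dd W_t,\qquad X_0=x_0,\quad
0\le t\le T,
\end{equation}
and looks for adapted processes $(Y_t,Z_t)$ which solve, for given $f$ and
$\Phi$, the {\it backward} equation (BSDE)
\begin{equation}
\label{bw}
{\rm d}Y_t=-f(t,X_t,Y_t,Z_t)\dd t+Z_t\dd W_t,\qquad Y_T=\Phi(X_T).
\end{equation}
The general theory of such equations is due to Pardoux and Peng \cite{PP}. In
the Markovian case (see El Karoui, Peng and Quenez \cite{EPQ}) one takes a
solution $u=u(t,x,\vt)$ of
\begin{equation}
\label{pde}
u'_t+S\,u'_x+\frac{\ve^2\sigma^2}{2}\,u''_{xx}=-f(t,x,u,\ve\sigma u'_x),\qquad
u(T,x,\vt)=\Phi(x),
\end{equation}
and then $Y_t=u(t,X_t,\vt)$, $Z_t=\ve\sigma(t,X_t)u'_x(t,X_t,\vt)$ satisfy
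\eqref{bw}.

If $\vt$ is unknown, these processes have to be estimated. Kutoyants and Zhou
\cite{KZ} compute a minimum distance estimator (MDE) on a fixed interval
$[0,\delta]$, improve it by the one-step method of Le Cam \cite{LC}, and insert
the result in $u$. Their main theorem gives the leading terms of the errors as
$\ve\to0$. Two further theorems say that the approximation is asymptotically
efficient. This and related models are reviewed in \cite{Kut14}.

The difficulty is that the MDE depends on the whole path on $[0,\delta]$ and
must be put into a stochastic integral over the same interval. In \cite{KZ}
this integral is written through ordinary integrals, each of them is expanded
in the parameter, and the coefficients are turned back into stochastic
integrals. The same scheme appears later in \cite{Kut20}. One can avoid it by
omitting a learning interval of negligible length from the score, as in
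\cite{Kut15}. But this is another estimator, and for fixed $\delta$ it loses
the information contained in $[0,\delta]$.

In this note we prove the three theorems of \cite{KZ} for the original
estimator, without expanding the score. The error of the one-step MLE,
multiplied by the Fisher information, is exactly a stochastic integral plus an
ordinary integral of order $\ve^2$; see \eqref{key}. In the stochastic integral
the MDE is replaced by the true value with the help of the Cauchy--Schwarz
inequality in the parameter; see \eqref{cs}. This inequality holds path by
path, so it does not matter how the MDE depends on the noise.

The device \eqref{cs} is not new. It is the simplest case of the Sobolev
inequality, a familiar tool for random fields in the statistics of diffusions
(see, e.g., Yoshida \cite{Yo}). The triangle inequality argument for the MDE is
standard too \cite{Kut94,Kut20}. For the lower bound we keep the van Trees
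method \cite{GL} used in \cite{KZ}; it is included to make the proof of
efficiency complete.

\section{Main result}

Let $\vt\in\Theta=(\alpha,\beta)$, a bounded interval, and $\ve\in(0,1]$. Denote
by $x_s(\vt)$ and $u^0$ the solutions of \eqref{fw} and \eqref{pde} for
$\ve=0$. A dot stands for the derivative in the parameter, and $\|\cdot\|$ for
the norm of $L^2[0,\delta]$, where $\delta\in(0,T]$ is fixed. Put
$$
h=\frac{\dot S}{\sigma},\qquad B=\frac{\dot S}{\sigma^2},\qquad
A(v,s,x)=\int_{x_0}^xB(v,s,z)\dd z ,
$$
and let $\II_t(v)=\int_0^th(v,s,x_s(v))^2\dd s$ be the Fisher information.

The MDE $\vt^*$ is a measurable point of minimum of $\|X-x(v)\|$ over
$v\in[\alpha,\beta]$. For $t\in[\delta,T]$ the {\it one-step MLE} of \cite{KZ}
is
\begin{equation}
\label{os}
\tilde\vt_t=\vt^*+\frac{\Delta_t(\vt^*)}{\II_t(\vt^*)},
\end{equation}
where
\begin{align*}
\Delta_t(v)&=\int_\delta^tB(v,s,X_s)\left[{\rm d}X_s-S(v,s,X_s)\dd s\right]\\
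&\quad+A(v,\delta,X_\delta)
-\int_0^\delta\Big(A'_s+\frac{\ve^2\sigma^2}{2}B'_x+BS\Big)(v,s,X_s)\dd s .
\end{align*}
As $\tilde\vt_t$ may leave $\Theta$, we continue $u$ in $\vt$ as a constant on
each side of $\Theta$.

A function belongs to the class ${\cal P}$ if its modulus is at most
$C(1+|x|^n)$, with $C$ and $n$ independent of time, parameter and $\ve$. The
{\it regularity conditions} are the following.
\begin{itemize}
\item[R1.] The functions $S$ and $\sigma$ are Lipschitz in $x$ with constant
$L$, $|S|+|\sigma|\le L(1+|x|)$, and $\sigma^2\ge\kappa>0$. The derivatives
$\dot S,\ddot S,\dot S'_x,\sigma'_x$ are continuous in
$(\vt,x)\in[\alpha,\beta]\times\RR$ and belong to ${\cal P}$. The functions
$A'_s,B,B'_x$ are jointly continuous for $s\le\delta$.
\item[R2.] We have $\inf_{|v-\vt|>\nu}\|x(v)-x(\vt)\|>0$ for all $\vt\in\Theta$
and $\nu>0$, and $\inf_v\II_\delta(v)>0$.
\item[R3.] The derivatives $\dot u,\ddot u,\dot u'_x$ are continuous in
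$(x,\vt)$ and belong to ${\cal P}$, the continuity of $\dot u'_x$ being uniform
with respect to $\ve$. As $\ve\to0$, $u\to u^0$ and $u'_x\to(u^0)'_x$.
\end{itemize}
These are the conditions of \cite{KZ}, with three points written out which are
used there without being listed. The last sentence of R1 allows It\^o's formula
for $A$. The bound on $\II_\delta$ allows the division in \eqref{os} (it appears
in Section~3 of \cite{KZ}). The uniformity in $\ve$ is needed only for the
statements on $Z$, and we show in Section~3 that without it \eqref{repZ} is
false.

Let $\vt_0$ be the true value. For a random variable $\eta$ we write
$\eta=O(\ve^\gamma)$, respectively $\eta=o(\ve^\gamma)$, if
$$
\sup_{\vt_0\in K}\Ex_{\vt_0}\left|\ve^{-\gamma}\eta\right|^m
$$
is bounded, respectively tends to zero, for every $m\ge1$ and every compact
$K\subset\Theta$. This is stronger than the corresponding relation in
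probability. By H\"older's inequality these symbols multiply in the usual way.

\begin{theorem}
\label{T1}
Suppose that {\rm R1--R3} hold, and put
$$
\hat Y_t=u(t,X_t,\tilde\vt_t),\qquad
\hat Z_t=\ve\sigma(t,X_t)\,u'_x(t,X_t,\tilde\vt_t).
$$
Then for every $t\in[\delta,T]$
\begin{align}
\label{repY}
\hat Y_t&=Y_t+\ve\,\dot u(t,X_t,\vt_0)\,\xi_t(\vt_0)+o(\ve),\\
\label{repZ}
\hat Z_t&=Z_t+\ve^2\sigma(t,X_t)\,\dot u'_x(t,X_t,\vt_0)\,\xi_t(\vt_0)+o(\ve^2),
\end{align}
where $\xi_t(\vt_0)=\II_t(\vt_0)^{-1}\int_0^th(\vt_0,s,x_s(\vt_0))\dd W_s$.
\end{theorem}

We use three textbook facts.
\begin{itemize}
\item[(a)] Under linear growth, $\sup_s|X_s|=O(1)$ \cite[Problem 5.3.15]{KS}.
\item[(b)] If $\varphi$ is predictable and $\sup_s|\varphi_s|=O(\ve^\gamma)$,
then $\sup_s|\int_0^s\varphi_r\dd W_r|=O(\ve^\gamma)$, by the
Burkholder--Davis--Gundy inequality \cite[Theorem 3.3.28]{KS}.
\item[(c)] If $\varphi_s(w)$ is predictable, jointly measurable with $w$, and
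square integrable in $(w,s,\omega)$, then $\int_0^t\varphi_s(w)\dd W_s$ has a
version measurable in $(w,\omega)$, and integration in $w$ over a fixed bounded
interval commutes a.s.\ with the It\^o integral (the stochastic Fubini theorem
\cite[Theorems IV.63--65]{Pr}).
\end{itemize}

\noindent{\bf Proof.} Write $x_s=x_s(\vt_0)$.

{\it Step 1: the usual rates.} We check that
\begin{equation}
\label{rate}
\sup_{s\le T}|X_s-x_s|+|\vt^*-\vt_0|+\sup_{s\le T}|x_s(\vt^*)-x_s|=O(\ve).
\end{equation}
By Gronwall's lemma the first term is at most
$\ve e^{LT}\sup_s|\int_0^s\sigma(r,X_r)\dd W_r|$, which is $O(\ve)$ by (a) and
(b). For the other two put $d_s=x_s(v)-x_s$ and
$$
G_s=\int_0^s\!\int_0^1\dot S(\vt_0+\lambda(v-\vt_0),r,x_r)\dd\lambda\dd r .
$$
The Lipschitz condition gives $|d_s-(v-\vt_0)G_s|\le L\int_0^s|d_r|\dd r$, whence
\begin{equation}
\label{two}
|d_s|\le e^{LT}|v-\vt_0|\sup_{r\le s}|G_r|,\qquad
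|v-\vt_0|\,\|G\|\le(1+L\delta)\|d\| .
\end{equation}
As $G$ is bounded, the first inequality shows that $x_s(\cdot)$ is Lipschitz,
uniformly in $s$. Thus $\|G\|$ is continuous in
$(v,\vt_0)\in[\alpha,\beta]\times K$. It has no zeros there: $\|G\|=0$ implies
$\II_\delta(\vt_0)=0$ if $v=\vt_0$, and $\|d\|=0$ if $v\ne\vt_0$, contrary to
R2. So the second inequality gives, with some $c=c(K)>0$,
$$
c\,|\vt^*-\vt_0|\le\|x(\vt^*)-x\|\le\|X-x(\vt^*)\|+\|X-x\|\le2\|X-x\|,
$$
and \eqref{rate} follows.

{\it Step 2: the one-step MLE.} Put $h_s(v)=h(v,s,X_s)$ and
$k_s(v)=h(v,s,x_s(v))$. By R1 we have $h,\dot h,h'_x\in{\cal P}$. By (c), the
integral $M(v)=\int_0^th_s(v)\dd W_s$ has the continuous version
$$
M(v)=M(\vt_0)+\int_{\vt_0}^vN(w)\dd w,\qquad N(w)=\int_0^t\dot h_s(w)\dd W_s .
$$
The moments of $N(w)$ are bounded uniformly in $w$ by (a) and (b). Hence the
Cauchy--Schwarz inequality yields
\begin{equation}
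\label{cs}
|M(\vt^*)-M(\vt_0)|^2\le|\vt^*-\vt_0|\int_\alpha^\beta N(w)^2\dd w=O(\ve).
\end{equation}

For fixed $v$, It\^o's formula for $A(v,s,X_s)$ and equation \eqref{fw} give
\begin{equation}
\label{score}
\begin{aligned}
\Delta_t(v)&=\int_0^tB(v,s,X_s)\left[{\rm d}X_s-S(v,s,X_s)\dd s\right]\\
&=\ve M(v)-\int_{\vt_0}^v\!\int_0^th_s(v)h_s(w)\dd s\dd w .
\end{aligned}
\end{equation}
The first and last expressions agree at $v=\vt^*$ as well. Indeed, they agree
when $\vt^*$, which is known at time $\delta$, is rounded to a finite grid, and
both converge in probability as the mesh tends to zero. Since
$\II_t(v)=\int_0^tk_s(v)^2\dd s$, definition \eqref{os} becomes
\begin{equation}
\label{key}
\II_t(\vt^*)(\tilde\vt_t-\vt_0)=\ve M(\vt^*)
+\int_{\vt_0}^{\vt^*}\!\!\int_0^t
\left[k_s(\vt^*)^2-h_s(\vt^*)h_s(w)\right]{\rm d}s\dd w .
\end{equation}

By \eqref{rate} and the mean value theorem, each of $k_s(\vt^*)$, $h_s(\vt^*)$,
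$h_s(w)$ differs from $k_s(\vt_0)$ by at most one random variable of order
$O(\ve)$, for all $s$ and all $w$ between $\vt_0$ and $\vt^*$. Therefore the
double integral in \eqref{key} is $O(\ve^2)$ and
$\II_t(\vt^*)=\II_t(\vt_0)+O(\ve)$. By (b) we also get
$M(\vt_0)=\II_t(\vt_0)\xi_t(\vt_0)+O(\ve)$. We apply \eqref{cs}, divide by
$\II_t(\vt^*)\ge\inf_v\II_\delta(v)>0$, and obtain
\begin{equation}
\label{est}
\tilde\vt_t-\vt_0=\ve\,\xi_t(\vt_0)+O(\ve^{3/2}).
\end{equation}

{\it Step 3: substitution.} Let $g(x,v)$ denote either $u(t,x,v)$ or
$\sigma(t,x)u'_x(t,x,v)$. In both cases $\dot g\in{\cal P}$, and the functions
$\dot g$, $0<\ve\le1$, are equicontinuous on compact subsets of
$\RR\times\Theta$ (in the first case because $\ddot u,\dot u'_x\in{\cal P}$).
We have
$$
g(X_t,\tilde\vt_t)-g(X_t,\vt_0)=(\tilde\vt_t-\vt_0)
\int_0^1\dot g\big(X_t,\vt_0+\lambda(\tilde\vt_t-\vt_0)\big)\dd\lambda .
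$$
The difference between this integral and $\dot g(X_t,\vt_0)$ is $O(1)$. By (a),
\eqref{est} and equicontinuity it tends to zero in probability, uniformly in
$\vt_0\in K$. Hence it is $o(1)$, and
\begin{equation}
\label{repg}
g(X_t,\tilde\vt_t)-g(X_t,\vt_0)=\ve\,\dot g(X_t,\vt_0)\,\xi_t(\vt_0)+o(\ve).
\end{equation}
The two choices of $g$ give \eqref{repY} and \eqref{repZ}. Theorem \ref{T1} is
proved.

\bigskip

We turn to efficiency and keep the notation $g$. Let $g^0$ be its limit as
$\ve\to0$, given by R3. By the Arzel\`a--Ascoli theorem, every sequence
$\ve\to0$ has a subsequence along which $\dot g$ converges locally uniformly.
As $g\to g^0$, the limit can only be $\dot g^0$. So $\dot g^0$ exists and is
continuous, $\dot g\to\dot g^0$ locally uniformly, and by \eqref{rate}
\begin{equation}
\label{lim}
\dot g(X_t,\vt_0)=a(\vt_0)+o(1),\qquad a(v)=\dot g^0(x_t(v),v).
\end{equation}

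\begin{theorem}
\label{T2}
Suppose that {\rm R1--R3} hold, $\vt_0\in\Theta$ and $t\in[\delta,T]$. Any
estimators $\bar Y_t,\bar Z_t$ based on $X^t=(X_s,\,s\le t)$ satisfy, with
$x_t=x_t(\vt_0)$,
\begin{align}
\label{lbY}
\Liminf_{\nu\to0}\Liminf_{\ve\to0}\sup_{|\vt-\vt_0|\le\nu}
\ve^{-2}\Ex_\vt|\bar Y_t-Y_t|^2&\ge\frac{\dot u^0(t,x_t,\vt_0)^2}{\II_t(\vt_0)},\\
\label{lbZ}
\Liminf_{\nu\to0}\Liminf_{\ve\to0}\sup_{|\vt-\vt_0|\le\nu}
\ve^{-4}\Ex_\vt|\bar Z_t-Z_t|^2&\ge
\frac{\sigma(t,x_t)^2\,(\dot u^0)'_x(t,x_t,\vt_0)^2}{\II_t(\vt_0)} .
\end{align}
\end{theorem}
{\bf Proof.} Under R1 the laws $\Pb_v$ of $X^t$ are equivalent, and
$\Lambda(v)={\rm d}\Pb_v/{\rm d}\Pb_{\vt_0}$ is given by Girsanov's formula
\cite[Chapter 7]{LS}:
$$
\ln\Lambda(v)=\frac1\ve\int_0^tH_s\dd W_s-\frac1{2\ve^2}\int_0^tH_s^2\dd s,
\qquad H_s=\int_{\vt_0}^vh_s(w)\dd w .
$$
By (c) this equals $\ve^{-2}\int_{\vt_0}^v\Delta_t(w)\dd w$, where $\Delta_t$ is
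taken in its continuous version \eqref{score}. Thus $\Lambda$ has a
continuously differentiable version.

On $K=[\vt_0-\nu,\vt_0+\nu]\subset\Theta$ take the density
$p(v)=\nu^{-1}\cos^2\frac{\pi(v-\vt_0)}{2\nu}$, and write
$\mathbb{E}(\cdot)=\int_K\Ex_v(\cdot)\,p(v)\dd v$. Then
$\partial_v(\Lambda p)=U\Lambda p$ with $U=\ve^{-2}\Delta_t(v)+\dot p/p$. Under
$\Pb_v$, the first line of \eqref{score} shows that $\Delta_t(v)$ has mean zero
and variance $\ve^2\Ex_v\int_0^th_s(v)^2\dd s=\ve^2\II_t(v)+O(\ve^3)$. Hence
$$
\ve^2\,\mathbb{E}U^2=\int_K\II_t(v)p(v)\dd v+O(\ve)+\ve^2\pi^2\nu^{-2}.
$$
Let $\bar g$ be $\bar Y_t$ or $\ve^{-1}\bar Z_t$, according to the choice of
$g$, and put $D=\bar g-g(X_t,v)$. We may assume that $\mathbb{E}D^2<\infty$.
Since $p$ vanishes at the ends of $K$, integration by parts gives
$\int_KDU\Lambda p\dd v=\int_K\dot g(X_t,v)\Lambda p\dd v$. Applying
$\Ex_{\vt_0}$ we get $\mathbb{E}(DU)=\mathbb{E}\,\dot g(X_t,v)$. By the
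Cauchy--Schwarz inequality and \eqref{lim},
$$
\sup_{v\in K}\ve^{-2}\Ex_vD^2\ge\ve^{-2}\,\mathbb{E}D^2\ge
\frac{\left(\mathbb{E}\,\dot g(X_t,v)\right)^2}{\ve^2\,\mathbb{E}U^2}
\;\mathop{\longrightarrow}_{\ve\to0}\;
\frac{\left(\int_Ka\,p\dd v\right)^2}{\int_K\II_t\,p\dd v}.
$$
The functions $a$ and $\II_t$ are continuous, so the last ratio tends to
$a(\vt_0)^2/\II_t(\vt_0)$ as $\nu\to0$. This proves both bounds.

\bigskip

An approximation is {\it asymptotically efficient} if, for every
$\vt_0\in\Theta$, it gives equality in the corresponding bound, with ordinary
limits in place of lower limits.

\begin{theorem}
\label{T3}
Under {\rm R1--R3}, $\hat Y_t$ and $\hat Z_t$ are asymptotically efficient for
every $t\in[\delta,T]$.
\end{theorem}
{\bf Proof.} We have $\Ex_\vt\,\xi_t(\vt)^2=\II_t(\vt)^{-1}$. The remainders in
\eqref{repg} and \eqref{lim} are small in all moments, uniformly on compacts.
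Therefore
$$
\ve^{-2}\Ex_\vt\big|g(X_t,\tilde\vt_t)-g(X_t,\vt)\big|^2\longrightarrow
\frac{a(\vt)^2}{\II_t(\vt)}
$$
uniformly in $|\vt-\vt_0|\le\nu$, for small $\nu$. The limit is continuous in
$\vt$, and it remains to let $\nu\to0$.

\section{Discussion}

Nothing in this section is needed for the proofs above.

\bigskip

{\it Smoothness of the drift.} The expansion in \cite{KZ} contains $\dot A'_s$
and $\dot B'_x$, that is, derivatives of $\ddot S$ in time and in space. The
proof above does not use them. It does not use the asymptotic normality of the
MDE either, and the moment bounds quoted in \cite{KZ} from \cite{Kut94} are
proved in Step~1.

\bigskip

{\it Uniformity in time.} Replace $|N(w)|$ in \eqref{cs} by its supremum over
rational $t\le T$, whose moments are bounded by (b). Then all the bounds of
Step~2 hold with majorants independent of $t$. As $\tilde\vt_t$ and $\xi_t$ are
continuous in $t$, we obtain
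$$
\sup_{\delta\le t\le T}\big|\tilde\vt_t-\vt_0-\ve\,\xi_t(\vt_0)\big|=O(\ve^{3/2}).
$$
Since $\dot u,\dot u'_x\in{\cal P}$, it follows that
$\sup_t|\hat Y_t-Y_t|=O(\ve)$ and $\sup_t|\hat Z_t-Z_t|=O(\ve^2)$. This contains
the uniform approximation outlined in Section~3 of \cite{KZ}.

\bigskip

{\it On condition} R3. The function $u$ depends on $\ve$, and continuity of
$\dot u'_x$ for each separate $\ve\in[0,1]$ does not imply \eqref{repZ}. Take
$S=\vt$, $\sigma=1$, $x_0=0$, $\Theta=(-1,1)$, $\Phi(x)=x$ and $f=q(x)z$, where
$q(x)=\min(|x|,1)$. With $\tau=T-t$ we have $u^0=x+\vt\tau$ and
$u=\Ex\,\eta_\tau$, where
$$
{\rm d}\eta_s=\left(\vt+\ve q(\eta_s)\right){\rm d}s+\ve\dd V_s,\qquad\eta_0=x,
$$
and $V$ is a Wiener process. The process $\eta$ spends zero time at the corners
of $q$. Put $J_s=\exp\{\ve\int_s^\tau q'(\eta_r)\dd r\}$, so that
$|J_s-1|\le C\ve$. Differentiation of $\eta_\tau$ and, for the last equality,
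Girsanov's formula give
$$
u'_x=\Ex J_0,\qquad\dot u=\int_0^\tau\Ex J_s\dd s,\qquad
\partial_\vt\Ex J_s=\ve^{-1}\Ex\left[(J_s-1)V_\tau\right].
$$
Hence $\dot u,\ddot u,\dot u'_x$ are continuous for each $\ve$ and uniformly
bounded, and $u\to u^0$, $u'_x\to1$ uniformly. All the conditions hold, apart
from the uniformity in $\ve$ required in R3.

At the point $(x,\vt)=(\ve y,\ve b)$ we have $\eta_s/\ve\to y+bs+V_s$. By
dominated convergence
$$
\frac{u'_x-1}{\ve}\to F(y,b)=\int_0^\tau\Ex\,{\rm sgn}(y+bs+V_s)\dd s,\qquad
\dot u'_x\to F'_b(y,b).
$$
If $\vt_0=0$, then $X_t=\ve W_t$ and $\tilde\vt_t=\ve\xi_t$ with $\xi_t=W_t/t$.
So the remainder in \eqref{repZ}, divided by $\ve^2$, tends to
$$
F(W_t,\xi_t)-F(W_t,0)-F'_b(W_t,0)\,\xi_t .
$$
For $t<T$ and $y>0$ the function $F(y,\cdot)$ is strictly concave on
$[0,\infty)$, because the normal distribution function is. The limit is
therefore negative on the event $\{W_t>0\}$, and \eqref{repZ} fails even in
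probability.

\end{document}
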